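# Approximating Bisimulation Metrics at a Fixed Discount Reduces to Min-Plus Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A bisimulation metric quantifies how differently two states of a Markov decision process behave. With $n$ states, the standard algorithm repeatedly solves $n^2$ transport problems per action, all on the same $n\times n$ cost matrix, and takes time about $n^4$. We show that these problems need not each read the matrix. For a fixed discount factor and inverse-polynomial additive error, we give a randomized algorithm that takes time $n^4/2^{\Omega(\sqrt{\log n})}$ per action. In the same regime, any truly subcubic algorithm for the min-plus matrix product yields a truly subquartic algorithm for the metric. The latter would in turn yield one for minimum-weight 4-clique. For distances between two models, with time measured against the number of random states in the second, we obtain an equivalence with the min-plus product. The main step is a subcubic equivalence between that product and solving $n$ transport problems with a common cost matrix.

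## 1 INTRODUCTION

Markov decision processes (MDPs) are often too large to use directly, so one tries to merge similar states or to transfer a solution from a related model. Bisimulation metrics support both tasks, since states that are close in such a metric have close optimal values (Ferns et al., 2004).

The difficulty is their cost. Fix the discount factor and ask for inverse-polynomial accuracy. On a dense model with $n$ states, the optimal value function takes time $\tilde O(n^2)$ per action. The metric requires a transport problem for every pair of states. Even with a solver that is nearly linear in the size of the cost matrix, this takes time $\tilde O(n^4)$.

Ferns and Precup (2014) showed that the metric is the optimal value function of the best coupling of the MDP with itself. They conjectured that metrics and value functions belong to the same polynomial-time class, and hoped that the connection would lead to faster algorithms. Polynomial-time computability has since been established (see Section 4). This leaves the question of how much the optimization over couplings costs.

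A better solver for a single transport problem cannot remove the factor $n^2$ spent reading its input. However, all the transport problems in the coupled MDP share one cost matrix, namely its current value function. We show how to exploit this. For fixed discount and inverse-polynomial accuracy, we prove

$$\begin{gathered}\text{min-plus product in time } n^{3-\Omega(1)}\\ \Longrightarrow\ \text{bisimulation metric in time } n^{4-\Omega(1)} \text{ per action}\\ \Longrightarrow\ \text{minimum-weight 4-clique in time } n^{4-\Omega(1)}.\end{gathered}$$

For a two-model version of the problem, the first implication becomes an equivalence. Known min-plus algorithms also give an unconditional bound of $n^4/2^{\Omega(\sqrt{\log n})}$. We know of no earlier $o(n^4)$ algorithm at this accuracy.

Section 2 collects definitions and cited results. Section 3 states and proves the main theorem. Section 4 discusses earlier work, and Section 5 describes what remains open.

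## 2 BACKGROUND

Algorithms are randomized, run on a word RAM, and succeed with high probability. Input numbers are rationals with $O(\log n)$ bits, and the requested additive error is $\varepsilon=n^{-O(1)}$. In a bound such as $n^{3-\Omega(1)}$, the saving in the exponent must not depend on these two implicit constants. The notation $\tilde O$ hides powers of $\log n$. We assume throughout that $n$ is large.

### 2.1 THE KANTOROVICH PROBLEM

Let $U$ and $V$ be disjoint sets of size $n$, called *rows* and *columns*. Elements of $U\cup V$ are *vertices*, and elements of $U\times V$ are *pairs*. For $C\in[0,1]^{U\times V}$ and distributions $\mu$ on $U$ and $\nu$ on $V$, let $\mathcal K(C)(\mu,\nu)$ be the least expected cost of a coupling of $\mu$ and $\nu$.

For $x\in\mathbb R^{U\cup V}$, define the *slacks* and the dual objective by
$$s_{uv}(x)=C_{uv}-x_u-x_v,\qquad J(x)=\sum_u\mu_ux_u+\sum_v\nu_vx_v .$$
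Let $\mathcal P$ be the set of $x\in[-1,1]^{U\cup V}$ whose slacks are all positive. These slacks are at most 3. Linear programming duality gives
$$\mathcal K(C)(\mu,\nu)=\sup_{\mathcal P}J,$$
since an optimal dual solution can be normalized to have $x_u\in[0,1]$ and $x_v\in[-1,0]$.

### 2.2 BISIMULATION METRICS

Consider two finite MDPs with a common action set $A$, transition kernels $P_a,P'_a$, and rewards $r_a,r'_a$ in $[0,1]$. Fix a rational $c\in(0,1)$. Their *bisimulation distances* form the unique fixed point $\rho$ of
$$F(\rho)(x,y)=\max_{a\in A}\big[(1-c)|r_a(x)-r'_a(y)|+c\,\mathcal K(\rho)(P_a(x),P'_a(y))\big].$$
The map $F$ is a $c$-contraction in the uniform norm. When the two models coincide, $\rho$ is the bisimulation metric of Ferns et al. (2004). In general it is a block of that metric on their disjoint union.

A state is *random* if one of its transition distributions is not a point mass.

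### 2.3 MIN-PLUS PRODUCTS AND FLOWS

The *min-plus product* of matrices $M$ and $M'$ has entries $\min_j(M_{ij}+M'_{jl})$. It is *truly subcubic* if the $n\times n$ case can be computed in time $n^{3-\Omega(1)}$. We use three known results.

**Theorem 2.1** (Vassilevska Williams & Williams, 2018). *If the minimum weight of a triangle in an edge-weighted graph can be found in time $n^{3-\Omega(1)}$, then the min-plus product is truly subcubic.*

**Theorem 2.2** (Williams, 2014; Chan & Williams, 2016). *There is $c_1>0$ such that, for $d\le2^{c_1\sqrt{\log n}}$, the min-plus product of an $n\times d$ and a $d\times n$ matrix takes time $\tilde O(n^2)$.*

**Theorem 2.3** (van den Brand et al., 2021; Bernstein et al., 2022). *Consider maximizing, over $h\in\mathbb R^N$, a linear form minus $m_1$ penalties $a\max(0,h_i-h_j-t)$ with $a\ge0$. The constraints are bounds on every coordinate and $m_2$ inequalities $h_i-h_j\le t$. If the data are integers of magnitude $N^{O(1)}$ and the problem is feasible, an integral maximizer can be found in time $\tilde O(m_2+(N+m_1)^{3/2})$.*

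This program is the dual of a minimum-cost flow problem, in which penalties become capacitated arcs. The first cited algorithm finds an optimal flow. The second recovers dual potentials by shortest paths in the residual graph.

### 2.4 LEWIS WEIGHTS

The following function is the negative of the barrier of Lee and Sidford (2019), up to normalization. Let $a_1,\dots,a_N$ be nonzero vectors spanning $\mathbb R^d$. Let $p\ge2\log_2(4N)$ and $\alpha=2/p$. For *lengths* $\ell\in(0,\infty)^N$, put
$$\beta(\ell)=-\frac12\max_{w\ge0,\ \sum w_i=d}\ \log\det\sum_iw_i^{1-\alpha}\ell_i^{-2}a_ia_i^{\mathsf T}.$$
The maximizer consists of the $p$-Lewis weights of the vectors $a_i/\ell_i$. They can be computed in time polynomial in $p$, the input length and the number of bits requested (Cohen & Peng, 2015; Fazel et al., 2022). We prove the properties that we need.

**Lemma 2.4.** *Let $w$ be the maximizer at $\ell$.*

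1. *For any lengths $\ell'$, with $R_i=\ell'_i/\ell_i$,*
$$\sum_iw_i\frac{1-R_i^{-p}}p\le\beta(\ell')-\beta(\ell)\le\sum_iw_i\log R_i .$$
2. *If $\sum_iw_i\min\{1,(a_i\cdot h/\ell_i)^2\}<1/4$, then $|a_i\cdot h|\le\ell_i$ for every $i$.*

*Proof.* Let $M$ be the matrix at the maximizer. Each $w_i$ is positive, because the derivative at zero is infinite. The Lagrange conditions say that $w_i^{-\alpha}\ell_i^{-2}a_i^{\mathsf T}M^{-1}a_i$ does not depend on $i$. Multiplying by $w_i$ and summing shows that this constant is 1. Thus
$$\ell_i^{-2}a_i^{\mathsf T}M^{-1}a_i=w_i^\alpha. \tag{1}$$
In particular, $w_i$ is the leverage score of the $i$th term of $M$, and $w_i\le1$.

Replace $\ell$ by $\ell'$ while keeping $w$. By the Cauchy–Binet formula, the determinant is multiplied by $\mathbb E\prod_{i\in I}R_i^{-2}$, where $I$ is a random basis with marginals $w_i$. Jensen's inequality gives the upper bound.

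If $M'$ is formed from $\ell'$ and any admissible $w'$, then
$$\log\frac{\det M'}{\det M}\le\operatorname{tr}(M^{-1}M')-d=\sum_i(w_i')^{1-\alpha}w_i^\alpha R_i^{-2}-d\le\alpha\sum_iw_i(R_i^{-p}-1).$$
The last step is the weighted AM–GM inequality. This gives the lower bound.

For part 2, put $y_i=a_i\cdot h/\ell_i$. If the conclusion fails, scale $h$ down until $\max|y_i|=1$. This preserves the hypothesis. By (1) and Cauchy–Schwarz, $1\le\sum_iw_i^{1-\alpha}y_i^2$. Since $(4N)^\alpha\le2$, we have $w_i^{1-\alpha}\le2w_i+1/(2N)$. Hence $\sum_iw_iy_i^2\ge1/4$, a contradiction. □

## 3 THE COST OF A BISIMULATION METRIC

**Theorem 3.1.** *Fix the discount $c$, and adopt the conventions of Section 2.*

1. *The bisimulation metric of an $n$-state MDP can be computed within $\varepsilon$ on all pairs in time $|A|\,n^4/2^{\Omega(\sqrt{\log n})}$.*
2. *The following are equivalent.*
   - *(a) The min-plus product is truly subcubic.*
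   - *(b) The values of $n$ transport problems with a common $n\times n$ cost matrix can be computed within $\varepsilon$ in total time $n^{3-\Omega(1)}$.*
   - *(c) All bisimulation distances between two MDPs with at most $n$ states, the second having at most $m$ random states, can be computed within $\varepsilon$ in time $|A|\,m\,n^{3-\Omega(1)}$, uniformly for $1\le m\le n$.*

   *In particular, (a) gives time $|A|\,n^{4-\Omega(1)}$ for the metric of a single MDP.*
3. *If the metric of every $n$-state MDP with one action can be computed within $\varepsilon$ in time $n^{4-\Omega(1)}$, then so can the minimum weight of a 4-clique in an $n$-vertex graph.*

The algorithms come from the following result.

**Theorem 3.2.** *There is an absolute constant $c_2>0$ with the following property. Fix $\delta\in(0,1]$, and let $2\le b\le n^{c_2}$ be an integer. Suppose that $n\times d$ by $d\times n$ min-plus products take time $\tilde O(n^2d^{1-\delta})$ whenever $b^{\delta/4}\le d\le b$. Then the values of $n$ transport problems with a common cost matrix can be computed within $\varepsilon$ in total time $\tilde O(n^3b^{-\delta^2/8})$.*

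Each problem follows a central path, taking steps computed on a small subset of the pairs. A barrier built from random samples keeps the potentials of a few hub vertices close together, and this protects the omitted constraints. The barrier also ensures that few vertices need their lists of small slacks rebuilt. Min-plus products supply the remaining lists for all $n$ problems at once.

Until the end of Section 3.4, put
$$k=\lceil b^{\delta/4}\rceil,\qquad \Gamma=\lceil k^{1-\delta}\rceil,\qquad K=\lceil k\log^2n\rceil,\qquad p=2\lceil\log_2n\rceil .$$
Let $\zeta$ be the largest power of two below $\varepsilon/n^2$. Round $C$ to multiples of $\zeta$, which changes each value by at most $\zeta$. Let $\Sigma$ be the set of powers of two in $[\zeta,4]$.

### 3.1 FINDING SMALL SLACKS

A *query* is a vector $y\in\mathbb R^{U\cup V}$ with entries of magnitude $n^{O(1)}$ on a grid of mesh $n^{-O(1)}$. It need not be feasible.

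**Lemma 3.3.** *In batches of $n$ queries, the following can be computed.*

1. *For $d\in\{k,b\}$, the $\lceil n/d\rceil$ pairs of smallest slack at every vertex, in time $\tilde O(n^2d^{-\delta})$ per query.*
2. *All pairs of negative slack, provided there are $\tilde O(n^2/b^2)$ of them, in time $\tilde O(n^2b^{-\delta})$ per query.*

*Proof.* Append column indices as low-order digits, so that ties are broken and minima identify their columns. Draw a block of $d$ independent uniform columns. One min-plus product finds the minimizer of $C_{uv}-y_v$ within the block, for every row and every query.

An entry of rank at most $\lceil n/d\rceil$ in its row is this minimizer with probability $\Omega(d/n)$. Hence $\tilde O(n/d)$ blocks find all such entries, and sorting selects them. Columns are symmetric. This proves part 1.

For part 2, apply part 1 with $d=b$. Read in full every row whose returned slacks are all negative. There are only $\tilde O(n/b)$ such rows. □

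### 3.2 A BARRIER THAT CAN BE SAMPLED

A *skeleton* $\omega$ consists of $K$ rows $u_i$ and $K$ columns $v_j$, called *hubs*, together with $b^2$ pairs $(u'_l,v'_l)$, called *probes*. All are drawn independently and uniformly. Each triple $(i,j,l)$ defines a *path*, made of the three pairs
$$(u_i,v'_l),\quad(u'_l,v'_l),\quad(u'_l,v_j).$$
For $\sigma\in\Sigma$ and $x\in\mathcal P$, give this path the vector $\mathbf e_i+\mathbf e_{K+j}$ and the length
$$\sigma\prod_{e\text{ on the path}}\big(1+s_e(x)/\sigma\big).$$
The vectors span a space of dimension $2K-1$. Let $\beta_{\omega,\sigma}(x)$ be the resulting function of Section 2.4. The condition on $p$ holds when $c_2$ is small.

A *star* is a uniform vertex $z$ with a list $I$ of $k$ independent uniform pairs at $z$. Put
$$\chi_{z,I}(x)=-\frac1p\log\sum_{e\in I}s_e(x)^{-p}.$$
By Hölder's inequality, this is the function of Section 2.4 with $d=1$ and all $a_i=1$. Define
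$$B(x)=\mathbb E_\omega\sum_{\sigma\in\Sigma}\beta_{\omega,\sigma}(x)+k\,\mathbb E_{z,I}\chi_{z,I}(x),\qquad D=3(2K-1)|\Sigma|+k=\tilde O(k).$$
For a step $h$ from $x$, write
$$\Delta_{e,\sigma}(h)=-\frac{h_u+h_v}{\sigma+s_e(x)},\qquad e=(u,v),\quad\sigma\in\Sigma\cup\{0\}.$$

**Lemma 3.4.** *Each $x\in\mathcal P$ has nonnegative weights $W_{e,\sigma}$ with sum $D$ such that, whenever $x+h\in\mathcal P$,*
$$\sum W\,\frac{1-(1+\Delta)^{-3p}}{3p}\le B(x+h)-B(x)\le\sum W\log(1+\Delta). \tag{2}$$

*Proof.* Assign the Lewis weight of each path to each of its three pairs, at its scale $\sigma$. Assign $k$ times the weights of each star to its pairs, at scale 0. Let $W$ be the expected total assigned.

The step multiplies the length of a path by $\prod_e(1+\Delta_{e,\sigma})$, so Lemma 2.4 gives the upper bound. For the lower bound, use
$$\prod_e(1+\Delta_e)^{-p}\le\frac13\sum_e(1+\Delta_e)^{-3p}$$
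on paths. On stars, use the fact that $(1-R^{-p})/p$ decreases with $p$. □

The upper bound supplies a supporting affine function at each point. Thus $B$ is concave, and so is each of its terms. The lower bound shows that $B$ increases with the slacks. The star terms make $B$ tend to $-\infty$ when any slack tends to zero.

For $t>0$, the function $\Phi_t=tJ+B$ therefore has a maximizer $x_t\in\mathcal P$. Put $\operatorname{gap}_t(x)=\Phi_t(x_t)-\Phi_t(x)$.

**Lemma 3.5.** *Suppose that $\operatorname{gap}_t(x)\le2\Gamma$. Then $\sup_{\mathcal P}J-J(x)\le2D/t$. Moreover, $\operatorname{gap}_{(1+\theta)t}(x)\le6\Gamma$ for $0\le\theta\le\sqrt{\Gamma/D}$.*

*Proof.* For $y\in\mathcal P$, put $\xi(y)=tJ(y-x_t)/D$. Use the weights at $x_t$ and the step $y-x_t$. Optimality along this segment and the lower bound in (2) give $\sum W\Delta\le-D\xi(y)$. Since every $\Delta>-1$, we have $\xi(y)<1$. The upper bound and Jensen's inequality give
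$$\operatorname{gap}_t(y)\ge D\big(-\xi(y)-\log(1-\xi(y))\big)\ge\frac D4\min\{\xi(y)^2,|\xi(y)|\}.$$
As $8\Gamma\le D$, it follows that $|\xi(x)|\le\sqrt{8\Gamma/D}\le1$. Together with $\xi(y)<1$, this proves the first claim.

For the second, note that $\operatorname{gap}_t(y)\ge D\xi(y)^2/2$ when $\xi(y)\ge0$. Hence
$$\begin{aligned}\Phi_{(1+\theta)t}(y)-\Phi_{(1+\theta)t}(x)&=\operatorname{gap}_t(x)+\big[\theta D\xi(y)-\operatorname{gap}_t(y)\big]-\theta D\xi(x)\\&\le2\Gamma+\Gamma/2+\sqrt8\,\Gamma\le6\Gamma.\qquad\square\end{aligned}$$

Now suppose that all slacks of $x$ are at least $\zeta$. Define the model
$$Q(h)=tJ(h)+\sum W\log(1+\Delta(h)).$$
Let $H$ be the set of steps with $x+h\in[-1,1]^{U\cup V}$ and $h_u+h_v\le s_{uv}(x)/2$ for all pairs. Set
$$L=\lceil\log(3/\zeta)\rceil,\qquad\kappa=6pL,\qquad\eta=\frac1{2000\cdot576},\qquad\gamma=\eta/\kappa .$$

**Lemma 3.6.** *Let $t=n^{O(1)}$.*

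1. *For $h\in H$, we have $\Phi_t(x+h/\kappa)\ge\Phi_t(x)+Q(h)/\kappa$.*
2. *In time $\tilde O(nb^{O(1)})$ one can construct a concave function $\hat Q$ with $\hat Q(0)=0$ and, with high probability, $|\hat Q-Q|\le\eta$ on $H$. After negating the column variables and rescaling, $\hat Q$ has the form in Theorem 2.3, up to an additive constant.*

*Proof.* On $H$ we have $-1/2\le\Delta\le e^L-1$. Put $\lambda=1/(2L)$. Bernoulli's inequality gives
$$\frac{1-(1+\Delta/\kappa)^{-3p}}{3p}\ge\frac1\kappa\,\frac{\Delta}{1+\lambda\Delta}.$$
The function $\Delta/(1+\lambda\Delta)-\log(1+\Delta)$ vanishes at zero, and its derivative has the sign of $\Delta(1-2\lambda-\lambda^2\Delta)$. It is nonnegative at $e^L-1$, since $e^L-1\ge2L$. It is therefore nonnegative on the whole interval. Part 1 follows from (2).

We can sample $(e,\sigma)$ from $W/D$ in time $\tilde O(b^{O(1)})$. Choose a scale in proportion to its known total weight, draw a skeleton or a star, and sample from its Lewis weights. The numerical error in this distribution can be made an arbitrarily small inverse polynomial.

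Replace the sum in $Q$ by $D$ times an average over $\tilde O(nD^2)$ samples. On $H$, each logarithm is bounded by $L$ and is $n^{O(1)}$-Lipschitz. Hoeffding's inequality on a net of size $n^{O(n)}$ gives uniform error at most $\eta/4$.

Next replace $\log(1+\Delta)$ by a concave piecewise linear function with $\tilde O(D)$ pieces and error at most $\eta/(8D)$ on $[-1/2,e^L-1]$. Extend it linearly outside this interval. The result is an affine form minus penalties $a\max(0,h_u+h_v-t')$ with $a\ge0$. Finally, round its data to a sufficiently fine inverse-polynomial grid and subtract its value at zero. □

### 3.3 THE ALGORITHM

We describe one transport problem. All $n$ problems follow the same schedule, so their queries form batches.

Start with $x=(-1,\dots,-1)$ and $t=1/4$. This point maximizes every slack, and hence $B$, so its gap is at most 1.

A *phase* consists of $\lceil5\Gamma/\gamma\rceil$ rounds at a fixed $t$. After a phase, output $J(x)$ if $t\ge4D/\varepsilon$. Otherwise multiply $t$ by $1+\theta$, where $\frac12\sqrt{\Gamma/D}\le\theta\le\sqrt{\Gamma/D}$ is chosen to keep $t$ a multiple of $\zeta$.

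Divide each phase into *epochs* of $\Gamma$ rounds, the last possibly shorter. At the start of an epoch, empty a set $Z$ of *exceptional* pairs. Give every vertex $z$ the list $N(z)$ of its $\lceil n/k\rceil$ pairs of smallest slack, using Lemma 3.3. Record the largest slack on this list as $\tau(z)$.

A *round* has six steps. All slacks refer to the current $x$.

1. Draw a fresh skeleton. Let $\lambda(z)$ be the least slack between $z$ and a hub on the opposite side. Put
$$f_{ij}(u,v)=\max\{s_{u_iv},s_{uv},s_{uv_j}\},\qquad\lambda_{ij}=\min_lf_{ij}(u'_l,v'_l).$$
2. *Refresh* each $z$ with $\lambda(z)>8\tau(z)$: read all its pairs and recompute $N(z)$ and $\tau(z)$.
3. For each $(i,j)$, list its *bridges*, the pairs with $f_{ij}(u,v)<\lambda_{ij}$.
4. Let $E$ consist of all lists $N(z)$, the set $Z$, all bridges, all pairs at hubs, and $\lceil nb^2\log^2n\rceil$ fresh uniform pairs.
5. Construct $\hat Q$. Using Theorem 2.3, maximize it subject to $x+h\in[-1,1]^{U\cup V}$ and
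$$h_u+h_v\le s_{uv}/\Gamma\quad\text{for }(u,v)\in E, \tag{3}$$
$$h_{u_i}+h_{v_j}\ge-16\lambda_{ij}\quad\text{for all }i,j. \tag{4}$$
6. Add to $Z$ every pair with $h_u+h_v>s_{uv}/\Gamma$. Replace $x$ by $x+h/(576\kappa)$, rounded down to multiples of $\zeta$.

With high probability, the following hold in every round.

- **(E1)** At each vertex $z$, one of the $\lceil n/(4k)\rceil$ pairs of smallest slack joins $z$ to a hub.
- **(E2)** Each $(i,j)$ has $\tilde O(n^2/b^2)$ bridges.
- **(E3)** Step 6 finds at most $n^2/b^2$ pairs.

The first follows from $K\ge k\log^2n$. For the second, order the pairs by $f_{ij}$; some probe falls among the first $\tilde O(n^2/b^2)$.For the third, integrality places $h$ in a set of size $n^{O(n)}$ that does not depend on the uniform pairs of step 4. A fixed $h$ with more than $n^2/b^2$ violations satisfies all the sampled constraints with probability at most $e^{-n\log^2n}$. A union bound applies.

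Steps 3 and 6 can therefore use Lemma 3.3(2). For step 6, the query is $x+\Gamma h$. For step 3, add $\lambda_{ij}$ to the row coordinates of $x$. Then set to $-10$ the coordinates of rows with $s_{uv_j}\ge\lambda_{ij}$ and of columns with $s_{u_iv}\ge\lambda_{ij}$.

### 3.4 PROGRESS AND RUNNING TIME

We assume (E1)–(E3), the approximation in Lemma 3.6, and the success of all subroutines. Their total failure probability can be made an arbitrarily small inverse polynomial.

Call a pair *ordinary* if it is not in $Z$. Rounding down only increases slacks. Thus an ordinary pair has lost at most a $1/(2\Gamma)$ fraction of its slack in each earlier round of the epoch. Consequently:

- **(M)** An ordinary pair has at least half the slack that it had at any earlier time in the epoch.

**Lemma 3.7.** *In each round, $h/576\in H$. All iterates lie in $\mathcal P$ and have slacks at least $\zeta$.*

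*Proof.* We argue by induction on the rounds. By (E1), a vertex just refreshed has $\lambda(z)\le\tau(z)$. So after step 2, every vertex has $\lambda(z)\le8\tau(z)$.

Consider $(u,v)\notin E$. It is ordinary and lies in neither $N(u)$ nor $N(v)$. By (M), $s_{uv}\ge\max\{\tau(u),\tau(v)\}/2$. Therefore $\lambda(u),\lambda(v)\le16s_{uv}$.

Choose hubs with $s_{uv_j}=\lambda(u)$ and $s_{u_iv}=\lambda(v)$. Since $(u,v)$ is not a bridge, $\lambda_{ij}\le f_{ij}(u,v)\le16s_{uv}$. Now (3) and (4) give
$$h_u+h_v=(h_u+h_{v_j})+(h_{u_i}+h_v)-(h_{u_i}+h_{v_j})\le288\,s_{uv}.$$
For pairs in $E$, the same bound follows directly from (3). Hence $h/576\in H$. The new slacks are positive multiples of $\zeta$. □

**Lemma 3.8.** *With high probability, a phase that starts with gap at most $6\Gamma$ keeps its gap at most $7\Gamma$ and ends with gap at most $2\Gamma$.*

*Proof.* Rounding loses at most $2t\zeta\le\gamma$ in $\Phi_t$. By concavity, $\hat Q(h/576)\ge\hat Q(h)/576$. Lemmas 3.6 and 3.7 therefore show that a round increases $\Phi_t$ by at least
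$$\frac{\hat Q(h)}{576\kappa}-2\gamma. \tag{5}$$
The zero step is feasible, so no round loses more than $2\gamma$.

Suppose that the gap exceeds $\Gamma$. The function $g(s)=Q(s(x_t-x))$ is concave, with $g(0)=0$ and, by (2), $g(1)>\Gamma$. Let $s_0$ be the first point where $g(s_0)=1/200$, and put $h^\circ=s_0(x_t-x)$. Then $s_0\le1/(200\Gamma)$. Thus $h^\circ\in H$, and it satisfies (3) on every pair.

Since $g'(s_0)\ge0$, evaluating $\Delta$ at $h^\circ$ gives
$$\frac1{200}\ge g(s_0)-s_0g'(s_0)=\sum W\Big[\log(1+\Delta)-\frac\Delta{1+\Delta}\Big]\ge\frac18\sum W\min\{1,\Delta^2\}. \tag{6}$$

Consider a path from $u_i$ to $v_j$ with length $\ell$ at scale $\sigma$. The quantity $h^\circ_{u_i}+h^\circ_{v_j}$ is an alternating sum of the three slack changes on the path. Also $\ell\ge\sigma+s_e$ for each of its pairs. Hence
$$\min\big\{1,(h^\circ_{u_i}+h^\circ_{v_j})^2/\ell^2\big\}\le3\sum_{e\text{ on the path}}\min\{1,\Delta_{e,\sigma}^2\}.$$
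Multiply by the Lewis weights and sum over paths and scales. By (6), the result has expectation at most $24/200$ over the skeleton, which is independent of $h^\circ$. It is therefore below $1/4$ with probability at least $1/2$.

In that event, Lemma 2.4(2) gives $|h^\circ_{u_i}+h^\circ_{v_j}|\le\ell$ for every path and every scale. Take a path attaining $\lambda_{ij}$ and the scale with $\lambda_{ij}\le\sigma<2\lambda_{ij}$. Its length is at most $8\sigma\le16\lambda_{ij}$, so $h^\circ$ satisfies (4). It follows that $\hat Q(h)\ge1/200-\eta$, and (5) is at least $7\gamma$.

Call a round *good* if this event occurs or the round starts with gap at most $\Gamma$. Given the past, each round is good with probability at least $1/2$. Since $\Gamma/(4\gamma)=\Omega(\log^2n)$, Azuma's inequality shows that, with high probability, every window of at least $\Gamma/(4\gamma)$ rounds is at least two-fifths good.

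If every round of such a window starts with gap above $\Gamma$, the gap falls by at least $\gamma$ per round on average. Over any shorter window it rises by at most $\Gamma/2$. It therefore stays at most $7\Gamma$, drops to $\Gamma$ or less during the phase, and afterwards stays at most $2\Gamma$. □

By Lemma 3.5, the hypothesis of Lemma 3.8 holds in every phase.

**Lemma 3.9.** *An epoch performs $\tilde O(n\Gamma/k)$ refreshes.*

*Proof.* By (E1), a refresh multiplies $\tau(z)$ by more than 8. Each vertex is therefore refreshed $O(\log n)$ times, and it suffices to count distinct vertices.

Let $x$ and $x'$ be the first and last iterates of the epoch. At its end, $|Z|\le\Gamma n^2/b^2$. So at most $8n\Gamma/k$ vertices have more than $n/(4k)$ exceptional pairs. Let $z$ be any other refreshed vertex, and let $\tau_0$ be its initial threshold.

At its first refresh, (E1) implies that at most $n/(4k)$ pairs at $z$ have slack at most $8\tau_0$. By (M), at most $n/(2k)$ pairs at $z$ have slack at most $4\tau_0$ at $x'$.

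A star at $z$ avoids these last pairs with probability at least $1/2$. It misses the initial list $N(z)$ with probability at most $1/e$. Thus, with probability greater than $1/8$,
$$\chi_{z,I}(x)\le\log\tau_0,\qquad\chi_{z,I}(x')\ge\log(4\tau_0)-\frac{\log k}p\ge\log(2\tau_0).$$
The function $e^{\chi_{z,I}}=(\sum s_e^{-p})^{-1/p}$ is concave. For such a star, $\chi_{z,I}$ at the midpoint of $x$ and $x'$ consequently exceeds its average at the endpoints by at least $\log(3/\sqrt8)>1/20$.

Let $\phi$ be the fraction of vertices $z$ of this kind. All terms of $\Phi_t$ are concave, so
$$\frac{k\phi}{160}\le\Phi_t\Big(\frac{x+x'}2\Big)-\frac{\Phi_t(x)+\Phi_t(x')}2\le7\Gamma .$$
Hence $\phi=O(\Gamma/k)$. □

*Proof of Theorem 3.2.* Lemmas 3.5 and 3.8 show that the output is within $\varepsilon/2+\zeta$ of the transport value.

There are $\tilde O(\sqrt{D/\Gamma})=\tilde O(k^{\delta/2})$ phases. They contain $\tilde O(k^{\delta/2})$ epochs and $\tilde O(k^{1-\delta/2})$ rounds in total. By (E2) and (E3), $|E|=\tilde O(n^2/k+nb^{O(1)})$. The costs per problem, omitting logarithmic factors, are as follows.

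| Task | Occurrences | Cost of each |
|---|---|---|
| Initial lists | $k^{\delta/2}$ | $n^2k^{-\delta}$ |
| All refreshes in an epoch | $k^{\delta/2}$ | $n^2\Gamma/k$ |
| Bridges and exceptional pairs | $k^{1-\delta/2}$ | $k^2n^2b^{-\delta}$ |
| Sampling and the flow problem | $k^{1-\delta/2}$ | $n^2/k+n^{3/2}b^{O(1)}$ |

We have $\Gamma/k=O(k^{-\delta})$ and $b^{-\delta}=O(k^{-4})$. When $c_2$ is small enough, every line therefore contributes $\tilde O(n^2k^{-\delta/2})=\tilde O(n^2b^{-\delta^2/8})$. □

### 3.5 WEIGHTED CLIQUES AS BISIMULATION DISTANCES

**Lemma 3.10.** *Let $X,U,V$ have size $n$, and let $Y$ have size $m\le n$. Give the edges between these sets integer weights $w\in[0,2^q)$, where $q=O(\log n)$. In time $\tilde O(n^2)$ one can construct two one-action MDPs with $\tilde O(n)$ states, the second having at most $m$ random states. Their bisimulation distances, to inverse-polynomial accuracy, yield all the numbers*
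$$\psi(x,y)=\min_{u,v}\big[w(x,u)+w(x,v)+w(y,u)+w(y,v)+w(u,v)\big].$$

*Proof.* We first express $\psi$ as an assignment value. Put $T=5\cdot2^q$. Form a directed graph with a node $o$ and nodes $(z,i)$, for $z\in U\cup V$ and $0\le i<q$. It has $S=2nq+1$ nodes. Its arcs and their base costs are:

- $o\to(u,0)$ and $(z,i)\to(z,i+1)$, with cost 0;
- $(u,q-1)\to(v,0)$, with cost $w(u,v)$;
- $(v,q-1)\to o$, with cost $-T$.

Put $\operatorname{val}(z,i)=2^i$ and $\operatorname{val}(o)=0$. A *token* is a node together with a bit. The cost $G$ from token $(g,\alpha)$ to token $(g',\alpha')$ is zero if $g=g'$. If $g\to g'$ is an arc, it is
$$\operatorname{base}(g,g')+\alpha\operatorname{val}(g)+\alpha'\operatorname{val}(g').$$
Otherwise it is $T$. In every case $|G|\le T$.

Let $\mu_x$ be uniform on $S$ tokens, one per node. At $(z,i)$ choose the $i$th bit of $w(x,z)$, and at $o$ choose 0. Define $\nu_y$ in the same way from $w(y,\cdot)$. Their optimal transport cost under $G$ is $1/S$ times the least cost of a permutation of the nodes.

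A permutation that moves a node along a non-arc has nonnegative cost. Any other nonidentity permutation has exactly one nontrivial cycle, because every directed cycle contains $o$. This cycle selects one $u$ and one $v$. Its cost is the sum of the five weights minus $T$, which is negative. The transport cost is therefore $(\psi(x,y)-T)/S$.

We next realize $G$ through bisimulation distances. Number the tokens $1,\dots,N$, and set $G(i,j)=0$ for $j$ outside this range. Both models have absorbing states numbered $j=0,\dots,N+1$, with rewards $j/(N+1)$. All other rewards are zero.

In the second model, token $j$ moves deterministically to absorbing state $j$. In the first, token $i$ moves to absorbing state $j$ with probability
$$\frac1{N+2}+\frac\vartheta2\big(G(i,j-1)-2G(i,j)+G(i,j+1)\big),\qquad\vartheta=\frac1{2T(N+2)}.$$
These numbers are nonnegative and sum to 1. The second difference of $l\mapsto|l-j|$ is 2 at $j$ and zero elsewhere. Summation by parts thus gives the distance between tokens:
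$$\rho(i,j)=\frac c{N+1}\big(f(j)+\vartheta G(i,j)\big),\qquad f(j)=\frac1{N+2}\sum_{l=0}^{N+1}|l-j|.$$

Finally, add each $x\in X$ to the first model with transition distribution $\mu_x$. Add each $y\in Y$ to the second with distribution $\nu_y$. Then
$$\rho(x,y)=\frac{c^2}{N+1}\Big(\nu_y(f)+\frac\vartheta S\big(\psi(x,y)-T\big)\Big).$$
The integer $\psi(x,y)$ is the only unknown on the right, and its coefficient is at least $n^{-O(1)}$. □

### 3.6 THE EQUIVALENCE

*Proof of Theorem 3.1.* Iterate $F$ from zero, computing each iterate within $(1-c)\varepsilon/2$, rounding to an inverse-polynomial grid and clipping to $[0,1]$. By contraction, $O(\log n)$ iterations suffice.

Fix an iteration and an action. All entries whose second state is not random come from one ordinary matrix product, in time $O(n^{2.4})$. Each random second state contributes one batch of $n$ transport problems with a common cost matrix. Thus the total cost is that of $O(|A|m\log n)$ batches, plus $\tilde O(|A|n^{2.4})$. This proves (b)⇒(c).

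By Theorem 2.2, Theorem 3.2 applies with $\delta=1$ and $b=\lfloor2^{c_1\sqrt{\log n}}\rfloor$. Taking $m=n$ proves part 1.

Suppose that square min-plus products take time $O(n^{3-\delta})$. Splitting into $d\times d$ blocks computes an $n\times d$ by $d\times n$ product in time $\tilde O(n^2d^{1-\delta})$, whenever $d=n^{\Omega(1)}$. Theorem 3.2 with $b=\lfloor n^{c_2}\rfloor$ then gives time $n^{3-\Omega(\delta^2)}$. This proves (a)⇒(b).

A minimum-weight triangle or 4-clique problem can be made multipartite by copying its vertices. Shift the weights to be nonnegative, and give a large weight to missing edges and to pairs of copies of one vertex.

For (c)⇒(a), apply Lemma 3.10 with $Y=\{y\}$ and $w(y,\cdot)=0$. The minimum triangle weight is $\min_x\psi(x,y)$, so Theorem 2.1 applies.

For part 3, take $m=n$ and compute the metric on the disjoint union of the two models. The minimum 4-clique weight is $\min_{x,y}[\psi(x,y)+w(x,y)]$. □

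Part 3 gives a quantitative obstacle to computing metrics as cheaply as value functions. An $\tilde O(n^2)$ algorithm for the metric at this accuracy would find minimum-weight 4-cliques in time nearly linear in the size of a dense graph.

## 4 RELATED WORK

Bisimulation metrics for MDPs were introduced by Ferns et al. (2004), and Ferns et al. (2006) compared ways of computing them. Our starting point is the coupling representation of Ferns and Precup (2014). For Markov chains, Chen et al. (2012) proved polynomial-time computability, and Calo et al. (2024) developed methods based on entropic regularization.

Suilen and Pérez (2026) expressed the MDP metric as a robust value function. A later preprint (arXiv:2612.22698) uses their reduction to compute it exactly in polynomial time. Zhong and Ye (2026) give strongly polynomial algorithms for classes of robust MDPs at a fixed discount. These results concern exact computation and polynomial solvability. Ours concerns the degree of the polynomial at a fixed discount, where the best previous bound known to us is $\tilde O(|A|n^4)$, from value iteration with the flow algorithm of van den Brand et al. (2021).

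Cuturi (2013) observed that Sinkhorn iterations with a common cost matrix can be grouped into ordinary matrix products. Combined with fast matrix multiplication, this already beats $n^4$ at coarse accuracy. Its polynomial dependence on $1/\varepsilon$ prevents it from doing so at general inverse-polynomial accuracy. Rohatgi (2019) proved conditional lower bounds for a single geometric transport problem. The notion of subcubic equivalence is due to Vassilevska Williams and Williams (2018).

Our algorithm borrows several ideas. The Lewis weight barrier is due to Lee and Sidford (2019), and the square-root schedule comes from path following (Renegar, 1988). Sampling constraints to limit the number of violations goes back to Clarkson (1995). Updating only quantities that have changed substantially is central to the methods of Cohen et al. (2019) and van den Brand et al. (2021). Schmitzer (2016) used geometry to certify omitted transport constraints. What we add is a barrier on random skeletons and stars that controls omitted constraints for an arbitrary cost matrix, while keeping both the total size of the flow problems and the work of rebuilding lists subquadratic.

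## 5 CONCLUSIONS AND FUTURE WORK

At a fixed discount and inverse-polynomial accuracy, the transport problems inside a bisimulation metric can share their work through min-plus products. This gives an unconditional improvement on $n^4$ and transfers any polynomial saving for the product to the metric. For batches of transport problems, and for the two-model problem of Theorem 3.1, the converse also holds.

For a single dense MDP, we have placed the problem between minimum-weight 4-clique and the min-plus product. We have not proved it equivalent to either. Our lower bounds also require inverse-polynomial accuracy, so they leave open the best exponent when polynomial dependence on $1/\varepsilon$ is allowed.

The algorithm has large constants and is not proposed as a practical method. It returns distances and dual potentials, but no couplings. It would be useful to recover a nearly optimal coupled MDP within the same time bound.

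## References

Bernstein, A., Nanongkai, D., & Wulff-Nilsen, C. (2022). Negative-Weight Single-Source Shortest Paths in Near-Linear Time. *FOCS*.

Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2024). Bisimulation Metrics are Optimal Transport Distances, and Can be Computed Efficiently. arXiv:2406.04056.

Chan, T. M., & Williams, R. (2016). Deterministic APSP, Orthogonal Vectors, and More: Quickly Derandomizing Razborov–Smolensky. *SODA*.

Chen, D., van Breugel, F., & Worrell, J. (2012). On the Complexity of Computing Probabilistic Bisimilarity. *FoSSaCS*.

Clarkson, K. L. (1995). Las Vegas Algorithms for Linear and Integer Programming When the Dimension is Small. *Journal of the ACM*, *42*.

Cohen, M. B., Lee, Y. T., & Song, Z. (2019). Solving Linear Programs in the Current Matrix Multiplication Time. *STOC*.

Cohen, M. B., & Peng, R. (2015). $\ell_p$ Row Sampling by Lewis Weights. *STOC*.

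*The Complete Computational Complexity of Discounted Robust Markov Decision Processes* (2026). arXiv:2612.22698.

Cuturi, M. (2013). Sinkhorn Distances: Lightspeed Computation of Optimal Transport. *NIPS*.

Fazel, M., Lee, Y. T., Padmanabhan, S., & Sidford, A. (2022). Computing Lewis Weights to High Precision. *SODA*.

Ferns, N., Castro, P. S., Precup, D., & Panangaden, P. (2006). Methods for Computing State Similarity in Markov Decision Processes. *UAI*.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for Finite Markov Decision Processes. *UAI*.

Ferns, N., & Precup, D. (2014). Bisimulation Metrics are Optimal Value Functions. *UAI*.

Lee, Y. T., & Sidford, A. (2019). Solving Linear Programs with Sqrt(rank) Linear System Solves. arXiv:1910.08033.

Renegar, J. (1988). A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming. *Mathematical Programming*, *40*.

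Rohatgi, D. (2019). Conditional Hardness of Earth Mover Distance. *APPROX/RANDOM*.

Schmitzer, B. (2016). A Sparse Multiscale Algorithm for Dense Optimal Transport. *Journal of Mathematical Imaging and Vision*, *56*.

Suilen, M., & Pérez, G. A. (2026). On the Complexity of Robust Markov Decision Processes and Bisimulation Metrics. arXiv:2604.26748.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., & Wang, D. (2021). Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances. *STOC*.

Vassilevska Williams, V., & Williams, R. (2018). Subcubic Equivalences Between Path, Matrix, and Triangle Problems. *Journal of the ACM*, *65*.

Williams, R. (2014). Faster All-Pairs Shortest Paths via Circuit Complexity. *STOC*.

Zhong, H., & Ye, Y. (2026). Linear Programming Representations and Strongly Polynomial Algorithms for Robust Markov Decision Processes. arXiv:2610.02131.
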